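# The Limits of Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus optimization converges locally to nondegenerate Nash-equilibria of two-player zero-sum games for every regularization weight $\gamma>0$. We study how far this guarantee extends. It survives when one of the two utilities is multiplied by a constant $c>0$. In strongly monotone two-player games, however, any $c\neq1$ can destroy it: the method can be made to diverge on $m$ prescribed intervals of weights and to converge at prescribed weights between them, while plain gradient ascent still converges. This takes $O(\sqrt m)$ parameters, which is optimal. We also find, up to a constant factor, the weight that restores convergence in all rescaled monotone games. Finally, we classify the corrections, given by power series in the Jacobian and its transpose, that never destabilize a stable strict Nash-equilibrium with small Jacobian. A polynomial correction with this property cannot use the transpose at all.

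## 1 Introduction

Training a Generative Adversarial Network (GAN) means searching for an equilibrium of a smooth game. Mescheder, Nowozin and Geiger [1] traced failures of simultaneous gradient ascent to eigenvalues of the Jacobian on or near the imaginary axis. Their remedy, consensus optimization, penalizes the squared norm of the gradient vector field in order to move these eigenvalues to the left. They proved local convergence for two-player zero-sum games, and their argument covers every invertible negative semi-definite Jacobian.

Many training problems are not zero-sum, and their losses carry arbitrary weights. Multiplying a utility by a positive constant changes neither best responses nor Nash-equilibria. In a strongly monotone game it does not affect the convergence of gradient ascent with small steps either. One might therefore expect the guarantee of [1] to be insensitive to such weights, or at least expect the regularizer to do no harm where gradient ascent already works. We show that both expectations are false.

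Our contributions are the following:

- We extend the guarantee to two-player zero-sum games with rescaled utilities. For rescaled monotone games we give a sufficient regularization weight, optimal up to a constant factor.
- For every $c\ne1$, we construct strongly monotone two-player games with $n$ parameters in which, after one utility is multiplied by $c$, consensus optimization switches between convergence and divergence $\Omega(n^2)$ times as $\gamma$ grows. We prove a matching upper bound.
- We show that further Jacobian terms cannot repair the method on general games. Every polynomial correction of the gradient that involves the transposed Jacobian destabilizes some strict Nash-equilibrium to which gradient ascent converges.

All proofs are in the supplementary material.

## 2 Background

### 2.1 Smooth Games

Player $i$ controls a block $x_i$ of $x\in\mathbb R^n$ and maximizes a $C^3$ utility $f_i$. For two players we write $f,g$. The gradient vector field is $v(x)=(\nabla_{x_i}f_i(x))_i$. At a stationary point $\bar x$, we write $A=v'(\bar x)$ and denote the smallest singular value of $A$ by $\rho$.

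Every matrix $A$ with symmetric diagonal blocks comes from a *quadratic game* with $v(x)=Ax$, namely
$$f_i(x)=\tfrac12x_i^{\mathsf T}A_{ii}x_i+\sum_{j\ne i}x_i^{\mathsf T}A_{ij}x_j .$$
If the blocks $A_{ii}$ are negative definite, the origin is a strict Nash-equilibrium.

As in [1], definiteness of a non-symmetric matrix refers to its symmetric part. A quadratic game is *strongly monotone* if $A$ is negative definite. At a local Nash-equilibrium of a two-player zero-sum game, $A$ is negative semi-definite [1, Corollary 2].

Following Rosen [2], we also allow weights on the players. For $c\geq 1$, we call $A$ *monotone up to ratio $c$* if $RA$ is negative semi-definite for some $R=\operatorname{diag}(r_iI)$ with all $r_i\in[1,c]$.

### 2.2 Consensus Optimization

For a weight $\gamma\ge0$ and a step size $h>0$, consensus optimization iterates
$$x\leftarrow x+h\,w(x),\qquad w(x)=v(x)-\gamma\,v'(x)^{\mathsf T}v(x).$$
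The case $\gamma=0$ is simultaneous gradient ascent (SimGA). The Jacobian of $w$ at $\bar x$ is
$$W_\gamma=A-\gamma A^{\mathsf T}A .$$

We call a matrix *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. If $W_\gamma$ is stable, the method converges locally for small $h$ [1, Proposition 3 and Lemma 4]. In a quadratic game this convergence is global. If $W_\gamma$ is unstable and the game is quadratic, then for every $h>0$ the iterates grow exponentially from all starting points outside a proper subspace.

We will often use the following fact. If $R$ is symmetric positive definite and $RA$ is negative semi-definite, then all eigenvalues of $A$ have real part at most zero. If $RA$ is negative definite, then $A$ is stable. Both claims follow from $x^*RAx=\lambda\,x^*Rx$ for an eigenvector $x$. In particular, SimGA converges on every positive rescaling of a strongly monotone game.

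## 3 Convergence Theory

### 3.1 Convergence under Rescaling

Rescaling one player of a zero-sum game generally makes the Jacobian indefinite, so the proof in [1] no longer applies. Its conclusion still holds.

**Proposition 1.** *Let $\bar x$ be a local Nash-equilibrium of the two-player game $(f,-cf)$, where $c>0$, and let $A$ be invertible. Then $W_\gamma$ is stable for every $\gamma>0$.*

For other games, the relevant quantity is
$$\delta=\frac{|c-1|}{c+1}.$$

**Proposition 2.** *Let $A$ be invertible and monotone up to ratio $c$. Then $W_\gamma$ is stable whenever $\gamma\rho>\delta^2$.*

For $c=1$ this is the guarantee of [1]. For $c>1$ it leaves a range of weights open, and this range is long when $\rho$ is small.

### 3.2 Divergence

Our examples have a few very small eigenvalues. On these eigenvalues, a correction of the gradient acts like a small preconditioner $G^{-1}$. It is convenient to state this for complex matrices.

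**Lemma 3.** *Let $U$ have $k$ independent columns, with $\operatorname{range}U=\ker N_0=\ker N_0^*$. Let $A_\varepsilon=D(N_0+\varepsilon N_1)$, let $P_\varepsilon$ depend smoothly on $\varepsilon\in\mathbb R$, and let $D$ and $P_0$ be invertible. Put*
$$G=U^*D^{-1}P_0^{-1}U,\qquad E=U^*N_1U .$$
*Assume that $G$ is invertible and that $G^{-1}E$ has simple eigenvalues $\mu_1,\dots,\mu_k$. Then, for small $\varepsilon\ne0$, the matrix $P_\varepsilon A_\varepsilon$ has eigenvalues $\varepsilon\mu_j(\varepsilon)$ with $\mu_j(0)=\mu_j$. The functions $\mu_j(\cdot)$ are smooth, jointly in $\varepsilon$ and in any further parameters on which the data depend smoothly with $U$ fixed.*

For consensus optimization, $P_\varepsilon=I-\gamma A_\varepsilon^*$. Without rescaling we have $D=I$ and $G=U^*U$. With rescaling, $G$ need not be Hermitian, and it can rotate the small eigenvalues across the imaginary axis. The next theorem shows that the weights at which this happens can be chosen freely.

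**Theorem 4.** *Let $c>0$ with $c\neq1$. Let $I_1,\dots,I_m\subset(0,\infty)$ be disjoint compact intervals, and let $\Gamma\subset[0,\infty)$ be a compact set disjoint from them. There is a strongly monotone quadratic game $(f,g)$ with $6\lceil\sqrt m\,\rceil+2$ parameters per player such that, for the game $(f,cg)$,*

1. *$W_\gamma$ is unstable for all $\gamma\in I_1\cup\dots\cup I_m$;*
2. *$W_\gamma$ is stable for all $\gamma\in\Gamma\cup\{0\}$.*

On $(f,g)$ itself, consensus optimization converges for every $\gamma$. Changing the unit of one utility by one percent thus produces an essentially arbitrary pattern of failures. The number of parameters is optimal up to a constant factor.

**Proposition 5.** *If $A\in\mathbb R^{n\times n}$ is stable, the set $\{\gamma>0: W_\gamma\text{ is stable}\}$ has at most $n(n-1)/2$ boundary points in $(0,\infty)$.*

If $\Gamma$ meets every component of the complement of the intervals, Theorem 4 gives at least $2m$ boundary points. The largest possible number of switches is therefore $\Theta(n^2)$.

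The same construction shows that Proposition 2 has the right order.

**Proposition 6.** *There is an absolute constant $a>0$ with the following property. For every $c>1$, there are a quadratic two-player game, monotone up to ratio $c$, and a weight $\gamma$ such that $A$ is stable, $\gamma\rho\ge a\delta^2$, and $W_\gamma$ is unstable.*

## 4 General Jacobian Corrections

### 4.1 Definition

We now ask whether a more elaborate method avoids these failures. A *correction* is a real power series $P(X,Y)$ in two noncommuting letters, with constant term $1$, whose coefficients grow at most exponentially in the length of the word. For small Jacobians it defines the vector field
$$w(x)=P\big(v'(x),v'(x)^{\mathsf T}\big)\,v(x).$$
The Jacobian of this field at $\bar x$ is $P(A,A^{\mathsf T})A$.

| Method | $P(X,Y)$ |
|---|---|
| Consensus optimization | $1-\gamma Y$ |
| Symplectic gradient adjustment with a fixed coefficient [3, 4] | $1+\frac\gamma2(X-Y)$ |
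| Linearized extragradient | $1+\gamma X$ |
| Linearized implicit Euler | $(1-\gamma X)^{-1}$ |

We call $P$ *harmless* if there is an $\eta>0$ with the following property: $P(A,A^{\mathsf T})A$ is not unstable for any quadratic two-player game, of any dimension, that has a strict Nash-equilibrium and a stable Jacobian with $\|A\|<\eta$.

This is a weak requirement. It concerns only equilibria that SimGA already finds. For the methods in the table, it allows $\gamma\|A\|$ to be restricted by an arbitrarily small constant.

### 4.2 Classification

**Theorem 7.** *Let $P$ be a correction and let $F_0(z)=P(z,0)\,z$. Then $P$ is harmless if and only if*

1. *$P(A,A^{\mathsf T})A$ and $F_0(A)$ have the same characteristic polynomial for all real square matrices $A$ of sufficiently small norm, and*
2. *$\Re F_0(z)\le0$ for all sufficiently small $z$ with $\Re z<0$.*

*A harmless polynomial correction does not contain $Y$. More precisely, if a polynomial correction contains $Y$, it destabilizes strict Nash-equilibria of quadratic two-player games in which $\|A\|$ is arbitrarily small and all eigenvalues of $A$ equal the same negative real number.*

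In a harmless correction, the transpose therefore has no effect on the eigenvalues. In an infinite series it can still appear through a similarity transformation. An example is $P=(1+YX)(1+XY)^{-1}$, for which $PX=(1+YX)X(1+YX)^{-1}$.

Useful harmless corrections exist. For $P=1+\gamma X$ and $z=p+iq$ we have
$$\Re F_0(z)=p+\gamma p^2-\gamma q^2 .$$
This is negative whenever $p\le0$ and $0<\gamma|z|<1$, which is the familiar stabilizing effect of extragradient [5, 6].

## 5 Examples

**A bilinear game.** With more than two players, the failure already occurs in zero-sum games and can be checked by hand. Let $H$ be a real symmetric $2\times2$ matrix. Four players control the scalars $\phi_1,\phi_2,\theta_1,\theta_2$ and receive $\phi_i(H\theta)_i$ and $-\theta_i(H\phi)_i$ respectively. These utilities sum to zero.

Now multiply the utilities of $\phi_2$ and $\theta_2$ by $c$. In the complex coordinate $\theta+i\phi$, the Jacobian becomes
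$$A=iDH,\qquad D=\operatorname{diag}(1,c).$$
Its eigenvalues are purely imaginary, which is the situation consensus optimization was designed for.

**Proposition 8.** *Let $c>0$ with $c\ne1$, and let $H_\varepsilon=\begin{pmatrix}1&1\\1&1+\varepsilon\end{pmatrix}$.*

1. *For every $\gamma_0>0$ there is an $\varepsilon>0$ such that, with $H=H_\varepsilon$, the matrix $W_\gamma$ is unstable for all $\gamma\in(0,\gamma_0]$.*
2. *Let $P$ be a correction in which the word $Y$ has a nonzero coefficient. For every small $t>0$ there is a small $\varepsilon\neq0$ such that, with $H=tH_\varepsilon$, the matrix $P(A,A^{\mathsf T})A$ is unstable.*

The second part applies in particular to symplectic gradient adjustment with a fixed coefficient of either sign.

**An integer instance.** Take $c=2$ and $H=\begin{pmatrix}5&4\\4&4\end{pmatrix}$. By formula (7) in the supplement, $W_\gamma$ is unstable exactly for $0<\gamma<1/13$. Here $\rho\ge8/13$ and $\delta^2=1/9$. At $c=2$, the threshold in Proposition 2 therefore cannot be lowered to $0.42\,\delta^2$.

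## 6 Discussion

A large weight always restores convergence at a nondegenerate equilibrium, but it has a price. Every stationary point whose Jacobian has all singular values above $1/\gamma$ becomes attracting, whatever its type. Propositions 2 and 6 show that weights of order $\delta^2/\rho$ are needed if all larger weights are to be safe.

In [1], consensus optimization is interpreted as an approximation of the implicit Euler method, and better approximations are proposed as a direction for research. To first order, that approximation replaces $X$ by $-Y$, which is exact for skew-symmetric Jacobians. Theorem 7 shows that no polynomial terms of higher order make this replacement harmless.

Our results have several restrictions:

- The counterexamples are not Nash-equilibria of two-player zero-sum games, and Proposition 1 shows that nondegenerate ones cannot be. We make no claim about how often they occur in practice.
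- The games behind Theorem 7 are far from normal, so SimGA may have a long transient on them. This objection does not apply to Theorem 4, where SimGA with small steps is a contraction in a weighted Euclidean norm that is nearly the standard one when $c$ is near $1$.
- Theorem 7 does not cover methods that treat the blocks of the Jacobian separately, or that choose coefficients adaptively.

## 7 Related Work

Convergence rates for consensus optimization are known for bilinear games [7], for sufficiently bilinear games [8], and under monotonicity and singular value assumptions [5].

The negative results we know of mainly concern attraction to the wrong set. The method can converge to unstable fixed points [3] and to points that are not Nash-equilibria [9], and spurious limits in non-monotone games are studied in [10]. Our results concern the opposite failure: repulsion from the unique equilibrium of a game that gradient ascent solves. Closest in this respect is the work of Mahesh et al. [11], who study when a freely chosen positive definite metric changes the stability of an equilibrium. In our setting the game itself determines the preconditioner, up to the scalar $\gamma$.

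Optimistic and extragradient methods are known to retain the stable points of gradient descent-ascent [6, 12]. Theorem 7 can be read as a converse within the class of Jacobian corrections.

Several of our tools are classical. Lemma 3 is first-order eigenvalue perturbation theory [13], and destabilization by added damping is well known in mechanics [14]. Proposition 5 applies the guardian map argument [15]; the new part is the matching construction. Puiseux expansions were used to study stable perturbations of defective matrices in [16]. The link between vanishing traces and sums of commutators appears in [17], and isospectral noncommutative polynomials have been studied by Shamovich and Volčič. We prove the forms of these tools that we need.

## 8 Conclusion

The local guarantee for consensus optimization is robust to rescaling in two-player zero-sum games. It fails under arbitrarily small rescalings in strongly monotone two-player games and in four-player zero-sum games, and stability can change quadratically many times as the weight grows. Among polynomial Jacobian corrections, only those that avoid the transpose can be harmless on general games.

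---

# Supplementary Material

## Proofs

We write $\langle x,y\rangle=x^*y$. We regard a complex $n\times n$ matrix $M$ as a real $2n\times2n$ matrix when it describes a game. Under this identification, adjoints become transposes, Hermitian blocks become symmetric, and definiteness and singular values are preserved. The eigenvalues of the real matrix are those of $M$ together with their conjugates.

### Convergence under rescaling

In Propositions 1 and 2, $A$ is invertible and has no positive eigenvalue. Hence $W_\gamma=(I-\gamma A^{\mathsf T})A$ is invertible for all $\gamma\geq0$.

If $\gamma\rho>1$, then $W_\gamma$ is stable, because every unit vector $x$ satisfies
$$\Re\langle x,W_\gamma x\rangle\le\|Ax\|-\gamma\|Ax\|^2<0 .$$
Eigenvalues depend continuously on $\gamma$. It therefore suffices to exclude eigenvalues $i\omega$, with real $\omega\ne0$, in the claimed range of weights.

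Suppose $W_\gamma x=i\omega x$ with $\|x\|=1$. Put $u=Ax\neq0$ and $y=\gamma A^{\mathsf T}u$. Then
$$u=y+i\omega x,\qquad\langle x,y\rangle=\gamma\|u\|^2. \tag{1}$$

**Proof of Proposition 1.** We have $A=\Sigma H$, where $H=\nabla^2f(\bar x)$ and $\Sigma=\operatorname{diag}(I,-cI)$. Let $p_j=\Re\langle x_j,u_j\rangle$ for the two players $j=1,2$. By (1),
$$p_1+p_2=\gamma\|u\|^2>0 .$$

Both $\langle\Sigma u,u\rangle$ and $\langle\Sigma u,y\rangle=\gamma\langle\Sigma u,H\Sigma u\rangle$ are real. Their difference $i\omega\langle\Sigma u,x\rangle$ is then real too, so $p_1-cp_2=0$. Hence $p_1$ and $p_2$ are both positive.

On the other hand, $\bar x$ is a local Nash-equilibrium of $(f,-f)$, so $\operatorname{diag}(I,I/c)A$ is negative semi-definite. This gives $p_1+p_2/c\le0$, a contradiction. ∎

**Proof of Proposition 2.** Put $R_1=\frac{2}{1+c}R$ and $R_2=\frac{2c}{1+c}R^{-1}$. Then $\|R_j-I\|\le\delta$. The matrix $R_1A$ is negative semi-definite, and so is $AR_2$, because $AR^{-1}=R^{-1}(RA)R^{-1}$. By (1),
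$$0\ge\Re\langle x,R_1u\rangle=\Re\langle x,R_1y\rangle\ge\gamma\|u\|^2-\delta\|y\| .$$
Since $\langle x,y\rangle$ is real, (1) also gives $\Re\langle y,u\rangle=\|y\|^2$. Therefore
$$0\ge\gamma\,\Re\langle u,AR_2u\rangle=\Re\langle y,R_2u\rangle\ge\|y\|^2-\delta\|y\|\,\|u\| .$$
The second inequality yields $\|y\|\le\delta\|u\|$. The first then yields $\gamma\rho\le\gamma\|u\|\le\delta^2$, contrary to the assumption. ∎

### Divergence

**Proof of Lemma 3.** The number $\varepsilon\mu$ is an eigenvalue of $P_\varepsilon A_\varepsilon$ exactly when
$$T=N_0+\varepsilon\,(N_1-\mu D^{-1}P_\varepsilon^{-1})$$
is singular. Choose an orthonormal basis whose first $k$ vectors span $\operatorname{range}U$. In this basis $N_0=\operatorname{diag}(0,N')$ with $N'$ invertible.

Divide the first $k$ rows of $T$ by $\varepsilon$. The resulting matrix extends smoothly to $\varepsilon=0$, where it is block triangular. Its determinant there is a nonzero multiple of $\det(E-\mu G)$. The implicit function theorem, applied at each simple root $\mu_j$, gives the claim. ∎

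**Proof of Theorem 4.** Put $k=\lceil\sqrt m\,\rceil$ and $d=2k+1$.

*Step 1: the game.* Player 1 controls $(\phi,\psi)\in\mathbb C^k\times\mathbb C^d$, and player 2 controls $(\theta,\chi)\in\mathbb C^k\times\mathbb C^d$. Each has $6k+2$ real parameters. In the order $(\phi,\psi,\theta,\chi)$, define
$$D=\operatorname{diag}(I,I,cI,cI),\qquad Uz=(z,0,z,0),\qquad Z(e,\psi,\chi)=(e,\psi,-e,\chi).$$
The ranges of $U$ and $Z$ are orthogonal complements. For $j=0,1,2$, let
$$\Lambda_j=Z^*D^jZ=\operatorname{diag}\big((1+c^j)I,\;I,\;c^jI\big).$$

For $k\times d$ matrices $B,C$ and a small $\kappa>0$, all chosen below, put $K=K_0+\kappa K_1$ with
$$K_0=\operatorname{diag}(I_k,\Theta,I_d),\qquad\Theta=\operatorname{diag}(1,\dots,d),\qquad K_1=\begin{pmatrix}0&B&C\\B^*&0&I\\C^*&-I&0\end{pmatrix}.$$
Let $M=-\Lambda_1^{-1/2}K\Lambda_1^{-1/2}$ and $N_0=ZMZ^*$. With $\Omega=\operatorname{diag}(1,\dots,k)$ and $\tau=\kappa^3$, let
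$$N_1(\phi,\psi,\theta,\chi)=\big(-\tau\Omega\phi+\tfrac i2\Omega\theta,\;0,\;\tfrac i2\Omega\phi,\;0\big).$$

The principal submatrices of $K$ on $(e,\psi)$ and on $(e,\chi)$ are Hermitian. So both diagonal blocks of $N_0+\varepsilon N_1$ are Hermitian, and this matrix defines a quadratic game $(f,g)$.

For small $\kappa$, the matrix $K$ is positive definite. Then $N_0+N_0^*$ is negative semi-definite, and $\operatorname{range}U$ is the kernel of each of $N_0$, $N_0^*$ and $N_0+N_0^*$. Moreover, $\Re\langle x,N_1x\rangle=-\tau\langle\phi,\Omega\phi\rangle$, which is nonpositive everywhere and negative on $\operatorname{range}U\setminus\{0\}$. Hence $(f,g)$ is strongly monotone for every $\varepsilon>0$.

The game $(f,cg)$ has Jacobian $A_\varepsilon=D(N_0+\varepsilon N_1)$, which is stable by Section 2.2. This settles $\gamma=0$.

*Step 2: the large eigenvalues.* At $\varepsilon=0$,
$$W_\gamma=(DZM-\gamma ZM^*\Lambda_2M)\,Z^* .$$
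Exchanging the two factors shows that its eigenvalues are $k$ zeros together with the eigenvalues of
$$\Lambda_0\big(\Lambda_0^{-1}\Lambda_1M-\gamma M^*\Lambda_2M\big). \tag{2}$$
For $\kappa=0$, the matrix $\Lambda_0^{-1}\Lambda_1M$ is diagonal with negative entries. It therefore stays negative definite for small $\kappa$, and then (2) is stable for all $\gamma\ge0$.

*Step 3: the small eigenvalues.* We compute the matrices of Lemma 3 for $P_\varepsilon=I-\gamma A_\varepsilon^*$. First, $E=(i-\tau)\Omega$.

Put $V=Z\Lambda_1^{-1/2}$. Then $V^*DV=I$ and $A_0^*=-VK^*V^*D$, so
$$P_0^{-1}=I-V\big[I-(I+\gamma K^*)^{-1}\big]V^*D .$$
We also have $U^*D^{-1}U=(1+1/c)I$ and
$$U^*D^{-1}V=\frac{1-1/c}{\sqrt{1+c}}\,(I\;\;0\;\;0),\qquad U^*DV=\frac{1-c}{\sqrt{1+c}}\,(I\;\;0\;\;0).$$
Consequently $G=(1+1/c)\,\tilde G$, where
$$\tilde G=I+\delta^2\big[I-(I+\gamma K^*)^{-1}\big]_{11} \tag{3}$$
and the subscript denotes the upper left $k\times k$ block.

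With $J=(I+\gamma K_0)^{-1}$, expand
$$(I+\gamma K^*)^{-1}=\sum_{r\ge0}(-\gamma\kappa)^rJ(K_1^*J)^r .$$
In the upper left block, the term $r=1$ vanishes and the term $r=2$ is Hermitian. The term $r=3$ comes from the two block paths $1\to2\to3\to1$ and $1\to3\to2\to1$. Writing $J_\Theta=(I+\gamma\Theta)^{-1}$, we obtain
$$\tilde G=\Big(1+\frac{\delta^2\gamma}{1+\gamma}\Big)I+\kappa^2G_2+\frac{\kappa^3\delta^2\gamma^3}{(1+\gamma)^3}\big(CJ_\Theta B^*-BJ_\Theta C^*\big)+O(\kappa^4), \tag{4}$$
where $G_2$ is Hermitian. This estimate and those below are uniform for $\gamma$ in compact sets.

Let all entries of $C$ be $1$, and let $B_{jl}=i\beta_{jl}/(2\delta^2)$ with real numbers $\beta_{jl}$.

As $\kappa\to0$, the matrix $G^{-1}E$ tends to a positive multiple of $i\Omega$. For small $\kappa$ it therefore has simple eigenvalues $\mu_j$, with unit eigenvectors $z_j$ that tend to the coordinate vectors up to a phase. From $Ez_j=\mu_jGz_j$ we get
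$$\mu_j=(i-\kappa^3)\,\frac{\langle z_j,\Omega z_j\rangle}{\langle z_j,Gz_j\rangle}.$$
By (4), $\Re\mu_j$ has the sign of
$$\Im\langle z_j,\tilde Gz_j\rangle-\kappa^3\,\Re\langle z_j,\tilde Gz_j\rangle=-\frac{\kappa^3}{(1+\gamma)^3}\big(q_j(\gamma)+o(1)\big), \tag{5}$$
where
$$q_j(\gamma)=p(\gamma)+\gamma^3\sum_{l=1}^d\frac{\beta_{jl}}{1+l\gamma},\qquad p(\gamma)=(1+\gamma)^2\big(1+(1+\delta^2)\gamma\big).$$
Thus each of the $k$ small eigenvalues has its own $d$ free coefficients. This is the source of the quadratic count.

*Step 4: choosing the signs.* Enlarge $I_1,\dots,I_m$ to bounded open intervals whose closures lie in $(0,\infty)$ and are disjoint from each other and from $\Gamma$. Divide these intervals into $k$ groups of at most $k$ each. For group $j$, let
$$Q_j(\gamma)=\prod_{(\alpha,\alpha')}(1-\gamma/\alpha)(1-\gamma/\alpha'),$$
where the product runs over its intervals $(\alpha,\alpha')$. Then $Q_j$ is negative on these intervals and positive on $\Gamma$.

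Let $\pi(\gamma)=\prod_{l=1}^d(1+l\gamma)$. By partial fractions, $\pi q_j$ can be made equal to any real polynomial of degree $d+3$ whose coefficients of $1,\gamma,\gamma^2,\gamma^{d+3}$ agree with those of $\pi p$.

We choose $\pi q_j=Q_jT_j$, where $T_j$ has degree $d+3-\deg Q_j\ge4$. The four conditions fix $T_j(0)=1$, the linear and quadratic coefficients of $T_j$, and a positive leading coefficient. Take the cubic coefficient large and all remaining coefficients zero. Then $T_j>0$ on $[0,\infty)$, so $q_j$ has the sign of $Q_j$ there.

*Step 5: conclusion.* With $\beta$ fixed, choose $\kappa$ small enough for Steps 1–3 on the compact set $\Gamma\cup I_1\cup\dots\cup I_m$. By (5), we may assume that all $\Re\mu_j$ are negative on $\Gamma$, and that on each $I_l$ one of them is positive.

Now take $\varepsilon>0$ small. By continuity and compactness, for every $\gamma$ in this set, all but $k$ eigenvalues of $W_\gamma$ are close to those of (2). By Lemma 3, the remaining ones are $\varepsilon(\mu_j+O(\varepsilon))$. Both claims follow. ∎

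**Proof of Proposition 5.** Since $A$ is stable, $W_\gamma=(I-\gamma A^{\mathsf T})A$ is invertible. At a boundary point, $W_\gamma$ thus has a pair of eigenvalues $\pm i\omega$ with $\omega\neq0$. The product $\prod_{i<j}(\lambda_i+\lambda_j)$ over its eigenvalues then vanishes.

This product is the determinant of the map $x\wedge y\mapsto W_\gamma x\wedge y+x\wedge W_\gamma y$, which is affine in $\gamma$. It is therefore a polynomial of degree at most $n(n-1)/2$, and it is nonzero at $\gamma=0$. ∎

**Proof of Proposition 6.** Use the construction in the proof of Theorem 4 with $k=d=1$, $B=-i$, $C=1$, $\gamma=1$ and, for now, $\tau=0$. The number
$$\zeta=\big[I-(I+K^*)^{-1}\big]_{11}$$
does not depend on $c$. The expansion leading to (4) gives $\Im\zeta=\kappa^3/8+O(\kappa^4)$. Fix $\kappa$ so that $K$ is positive definite and $\Im\zeta>0$.

By Lemma 3 and (3), $W_1$ has an eigenvalue $\varepsilon\mu(\varepsilon,c)$, where $\mu$ is smooth near $(0,1)$ and
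$$\mu(0,c)=\frac{i}{(1+1/c)(1+\delta^2\zeta)} .$$
So there are absolute constants $c_0>1$ and $\varepsilon_0,a_1,C_1>0$ with
$$\Re\mu(\varepsilon,c)\ge a_1\delta^2-C_1\varepsilon\qquad(1\le c\le c_0,\;0\le\varepsilon\le\varepsilon_0).$$

The row division in the proof of Lemma 3, applied with $\mu=0$, shows that $\|A_\varepsilon^{-1}\|=O(1/\varepsilon)$ uniformly in these $c$. After reducing $\varepsilon_0$, we thus have $\rho\ge a_2\varepsilon$ for an absolute $a_2>0$.

For $1<c\le c_0$, take $\varepsilon=a_3\delta^2$ with a small absolute constant $a_3>0$. Then $W_1$ is unstable and $\rho\ge a_2a_3\delta^2$. A sufficiently small $\tau>0$ makes $A_\varepsilon$ stable, keeps $W_1$ unstable, and loses at most a factor $2$ in $\rho$. The Jacobian is monotone up to ratio $c$, with $R=cD^{-1}$.

For $c>c_0$, use the game constructed for $c_0$. It is also monotone up to ratio $c$, and since $\delta<1$ it suffices to decrease $a$. ∎

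### General Jacobian corrections

**Proof of Theorem 7.** Conditions 1 and 2 imply harmlessness by the spectral mapping theorem.

Given condition 1, condition 2 is necessary. Indeed, every $z=p+iq$ with $p<0$ is an eigenvalue of $\begin{pmatrix}p&q\\-q&p\end{pmatrix}$. This matrix has norm $|z|$ and is the stable Jacobian of a game with a strict Nash-equilibrium.

Write $F=PX$. For the remaining claims we use only the games with Jacobian
$$A=\begin{pmatrix}-\varepsilon I&B\\B&-\varepsilon I\end{pmatrix},\qquad B\text{ nilpotent},\quad\varepsilon>0. \tag{6}$$
They have a strict Nash-equilibrium, and all eigenvalues of $A$ equal $-\varepsilon$. We assume that, for some $\eta>0$, the correction destabilizes none of these games with $\|A\|<\eta$. From this we derive condition 1 and, for polynomials, the absence of $Y$. This proves all remaining assertions.

The matrix (6) is unitarily similar to $(B-\varepsilon I)\oplus(-B-\varepsilon I)$. Letting $\varepsilon\to0$, we see that $F(B,B^*)$ has its spectrum in the closed left half-plane for every complex nilpotent $B$ of small norm.

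*Step 1: for fixed nilpotent $B$, the eigenvalues of $F(tB,\bar tB^*)$ are $O(|t|^2)$ as $t\to0$ in $\mathbb C$.*

Write the characteristic polynomial as
$$\lambda^n+\sum_{j=1}^n e_j(t)\lambda^{n-j},\qquad e_j(t)=\sum_{a,b}e_{jab}\,t^a\bar t^{\,b}.$$
Since $F(tB,\bar tB^*)=t\,P(tB,\bar tB^*)B$, only terms with $a\ge j$ occur. Let $s$ be the minimum of $(a+b)/j$ over all nonzero $e_{jab}$, or $\infty$ if there are none. If $s\ge2$, then $e_j=O(|t|^{2j})$ and the claim follows.

Suppose $s<2$. Put $t=rz$ with $|z|=1$, divide the eigenvalues by $r^s$, and let $r\downarrow0$. They converge to the roots of
$$\lambda^n+\sum_j\tilde e_j(z)\lambda^{n-j},\qquad\tilde e_j(z)=\sum_{a+b=sj}e_{jab}\,z^{a-b}.$$
Here $a\ge j$ and $a+b<2j$, so $a>b$. The $\tilde e_j$ are thus polynomials in $z$ that vanish at $0$, and by the choice of $s$ they are not all zero.

For $|z|=1$, the roots $\lambda_i(z)$ lie in the closed left half-plane. For $\sigma>0$, the function $\sum_i\exp(\sigma\lambda_i(z))$ is entire in $z$, being the trace of the exponential of $\sigma$ times a companion matrix. It has modulus at most $n$ on the unit circle and equals $n$ at $z=0$. By the maximum principle it is constant.

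Expanding in $\sigma$ shows that all power sums of the roots vanish. So all $\tilde e_j$ are zero, a contradiction.

*Step 2: cyclic coefficients.*

For a series $S$ and a word $\mathsf w$ of length $\ell$, let $[S;\mathsf w]$ be the sum of the coefficients in $S$ of the $\ell$ cyclic rotations of $\mathsf w$, counted with multiplicity. This functional vanishes on commutators. It is therefore unchanged when $S$ is conjugated by a formal series with constant term $1$. We claim that
$$[F^k;\mathsf w]=0\quad\text{if }\mathsf w\text{ contains both letters and }3\le\ell<2k. \tag{$*$}$$

Let $S$ be the homogeneous part of $F^k$ of degree $\ell$. By Step 1, $\operatorname{tr}F(tB,tB^*)^k=O(t^{2k})$ for real $t$. Hence $\operatorname{tr}S(B,B^*)=0$ for every nilpotent $B$.

Index rows and columns modulo $\ell$, and take $b_1,\dots,b_\ell\in\mathbb C$. Set $B_{i,i+1}=b_i$ if the $i$-th letter of $\mathsf w$ is $X$, and $B_{i+1,i}=\bar b_i$ if it is $Y$. Let all other entries be zero. The graph of $B$ is a polygon with edges in both orientations, so it has no directed cycle and $B$ is nilpotent.

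The trace of $S(B,B^*)$ is a sum over closed walks on this polygon. A step $i\to i+1$ contributes $b_i$, and a step $i+1\to i$ contributes $\bar b_i$. The monomial $b_1\cdots b_\ell$ comes only from walks that go once around in the forward direction, and these walks spell the rotations of $\mathsf w$. Its coefficient is therefore $[S;\mathsf w]$. A polynomial in the $b_i$ and $\bar b_i$ that vanishes identically has zero coefficients, which proves $(*)$.

*Step 3: removing $Y$ by conjugation.*

Suppose that, for some $d\ge2$, the series $F$ is formally conjugate to
$$\tilde F=F_0(X)+S+(\text{words of length}>d\text{ containing }Y),$$
where $S$ is homogeneous of degree $d$ and all its words contain $Y$. This holds for $d=2$ with $\tilde F=F$. We show that it then holds for $d+1$.

Recall that $F_0(X)=X+O(X^2)$. The part of $\tilde F^{d+1}$ that has degree $2d$ and contains $Y$ is therefore $\sum_{j=0}^dX^jSX^{d-j}$. By $(*)$ with $k=d+1$, we get $[SX^d;\mathsf w]=0$ for every word $\mathsf w$ of length $2d$ that contains both letters.

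Every word of $S$ is uniquely of the form $X^a\mathsf uX^b$, where $\mathsf u$ begins and ends with $Y$. Read cyclically, the word $X^a\mathsf uX^{b+d}$ has exactly one maximal run of at least $d$ letters $X$. Two such words are thus rotations of each other exactly when they have the same $\mathsf u$.

It follows that, for each $\mathsf u$, the coefficients of the words $X^a\mathsf uX^b$ in $S$ sum to zero. So $S$ is a linear combination of differences $X^{a+1}\mathsf uX^b-X^a\mathsf uX^{b+1}$. In other words, $S=XQ-QX$, where $Q$ is homogeneous of degree $d-1$ and all its words contain $Y$. Now
$$(1+Q)\tilde F(1+Q)^{-1}=\tilde F+(Q\tilde F-\tilde FQ)(1+Q)^{-1}.$$
The last term equals $-S$ plus words of length greater than $d$ that contain $Y$. This completes the induction.

Thus $F$ is conjugate to $F_0(X)$ up to terms of arbitrarily high degree. Every homogeneous part of $F^k-F_0(X)^k$ is then a sum of commutators. Hence
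$$\operatorname{tr}F(A,A')^k=\operatorname{tr}F_0(A)^k\qquad(k\ge1)$$
for all pairs of matrices $A,A'$ whose norms lie below a bound depending only on $P$. Taking $A'=A^{\mathsf T}$ gives condition 1.

*Step 4: polynomials.*

If $P$ is a polynomial, the trace identity holds for all $A,A'$. In particular, $F(A,A')$ is nilpotent whenever $A$ is.

Suppose that $F$ contains $Y$. Give $X$ weight $1$ and $Y$ an integer weight $L>\deg F$, and let $S$ be the part of $F$ of largest weight $\nu$. All words of $S$ contain $Y$ and have the same length $\ell\ge2$. Fix a word $\mathsf w$ with nonzero coefficient in $S$.

With indices modulo $\ell$, put $A_{i,i+1}=1$ if the $i$-th letter of $\mathsf w$ is $X$, and $A'_{i,i+1}=1$ if it is $Y$. Let all other entries be zero. Then $A$ is nilpotent, and hence so is
$$S(A,A')=\lim_{t\to\infty}t^{-\nu}F(tA,t^LA').$$
But $S(A,A')$ is diagonal, and its first diagonal entry is the coefficient of $\mathsf w$. This is a contradiction. ∎

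### Examples

**Proof of Proposition 8.** *Part 1.* Let $b=\operatorname{tr}(DH)$, $d=\det(DH)$ and $s=\|DH\|_F^2$. The complex $2\times2$ matrix $W_\gamma=(I+i\gamma HD)\,iDH$ has characteristic polynomial
$$\lambda^2+(\gamma s-ib)\lambda-d\,(1-\gamma^2d+i\gamma b).$$
For any polynomial $\lambda^2+(a_1+ib_1)\lambda+(a_2+ib_2)$ with real $a_j,b_j$ and roots $\lambda_1,\lambda_2$, Vieta's formulas give
$$\Re\lambda_1\,\Re\lambda_2\,|\lambda_1+\bar\lambda_2|^2=a_1^2a_2+a_1b_1b_2-b_2^2 .$$
In our case this reads
$$\Re\lambda_1\,\Re\lambda_2\,|\lambda_1+\bar\lambda_2|^2=\gamma^2d\,\big[\gamma^2s^2d-s(s-b^2)-b^2d\big]. \tag{7}$$
For $\gamma>0$ and $H\ne0$ we have $\Re\lambda_1+\Re\lambda_2=-\gamma s<0$. So $W_\gamma$ is unstable exactly when (7) is negative.

For $H=H_\varepsilon$ with $\varepsilon>0$, we have $d=c\varepsilon>0$. As $\varepsilon\to0$, we have $s\to2(1+c^2)$ and $s-b^2\to(c-1)^2>0$. For small $\varepsilon$, the bracket in (7) is therefore negative for all $\gamma\le\gamma_0$.

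For the integer instance of Section 5, $b=13$, $d=8$ and $s=169$, so (7) has the sign of $169\gamma^2-1$.

*Part 2.* Write $P=1+\alpha X+\beta Y+\dots$ with $\beta\neq0$. Apply Lemma 3 with
$$N_0=itH_0,\qquad N_1=it\operatorname{diag}(0,1),\qquad U=(1,-1)^{\mathsf T},\qquad P_\varepsilon=P(A_\varepsilon,A_\varepsilon^*).$$
Then $E=it$. Since $A_0U=0$ and $A_0^*=-itH_0D$,
$$G=1+\frac1c-i\beta t\,\frac{(c-1)^2}{c}+O(t^2).$$
For small $t>0$, the number $G$ is not real, so $\mu(0)=it/G$ has nonzero real part. If $\varepsilon$ is small and has the sign of $\Re\mu(0)$, the eigenvalue $\varepsilon\mu(\varepsilon)$ has positive real part. ∎
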